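\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\ox}{\bar{x}}
\newcommand{\ov}{\bar{v}}
\newcommand{\oz}{\bar{z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\eto}{\xrightarrow{e}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\qua}{quad}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf An Elementary Approach to Generalized Twice Differentiability and Quadratic Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

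\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. We give a short, self-contained proof of the two central results of Khanh, Mordukhovich, Phat, and Viet on prox-regular functions: generalized twice differentiability is equivalent to classical twice differentiability of the Moreau envelope, and quadratic bundles are nonempty. Both follow from one elementary lemma on minimizers of tilted functions, without proto-derivatives, Attouch's theorem, or reduction to convex functions. The published range of the envelope parameter in the first result is too large, and we correct it. The same lemma shows that the quadratic bundle of any lower semicontinuous function is nonempty at every proximal subgradient.\\[1ex]
{\bf Key words}. Prox-regularity, epi-convergence, generalized twice differentiability, quadratic bundles, Moreau envelopes\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 90C31}

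\section{Introduction}\label{sec:intro}

A function is {\em generalized twice differentiable} when its second-order difference quotients epi-converge to a quadratic form restricted to a subspace. The limits of such forms along nearby points of the subgradient graph make up the {\em quadratic bundle}. Rockafellar \cite{roc23} introduced this bundle to study sufficient conditions for local optimality. It has since been used to characterize variational convexity, tilt stability, and the Aubin property of KKT mappings \cite{dsw,go26,kmpv2}.

For {\em prox-regular} functions, Khanh, Mordukhovich, Phat, and Viet \cite{kmpv} base the theory on two results. Their Theorem~5.8 identifies generalized twice differentiability of $f$ with classical twice differentiability of the {\em Moreau envelope} $e_\lambda f$. Their Theorem~6.11 deduces that the quadratic bundle is {\em nonempty}. The proofs use the equivalence between twice epi-differentiability and proto-differentiability of subgradient mappings, the formula for second-order subderivatives of envelopes, the theory of quadratic expansions, compactness of epi-convergence, and Attouch's theorem; see \cite[13.40, 13.45, 13.42, 7.6, 12.35]{rw}.

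The closest predecessor of the first result is due to Poliquin and Rockafellar \cite{genhes}, who related Hessians of envelopes to generalized quadratic epi-derivatives by using their theory from \cite{proxreg}. Later results of this kind appear in \cite{guanso,om}. Under subdifferential continuity, the second result follows from the work of Gfrerer and Outrata \cite[Propositions~3.26 and~3.33]{go22} on tangent subspaces to the subgradient graph; see also \cite{dsw,gfrerer}. That approach again relies on proto-differentiability and Attouch's theorem. Another route, developed by Rockafellar \cite{roc90,roc23,roc26}, is second-order duality for convex functions. It rests on the epi-continuity of conjugacy, and a prox-regular function must first be replaced by a convex model.

We borrow from \cite{roc90} the idea that second-order difference quotients respect conjugacy, but apply it directly to the nonconvex function. The point is that {\em difference quotients of the proximal mapping are exact minimizers of tilted second-order difference quotients}. If these minimizers converge linearly in the tilt, their minimality gives the lower inequality of epi-convergence, and they themselves are the sequences required for the upper one. Conversely, epi-convergence makes the minimizers converge. The same observation identifies the limit needed for the quadratic bundle. Apart from differential calculus and the continuity of finite convex functions, the only outside result used for the two theorems is Rademacher's theorem.

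One correction is necessary. In \cite[Theorem~5.8]{kmpv}, the equivalence at $(\ox,\ov)$ is asserted for all $\lambda\in(0,1/r)$, where $r$ is a local level of prox-regularity. Since $e_\lambda f$ depends on $f$ globally, both implications can fail in this range (Example~\ref{ex:range}). The proof in \cite{kmpv} takes for granted, through Lemma~5.1 there, that $\nabla e_\lambda f(\ox+\lambda\ov)=\ov$. We prove the equivalence for {\em every} $\lambda\in(0,1/r)$ for which this identity holds. These include all small $\lambda$ when $f$ is prox-bounded, and the whole interval once $f$ is restricted to a small ball. The nonemptiness theorem needs no correction.

Section~\ref{sec:prel} fixes the definitions, and Section~\ref{sec:prox} proves the first-order facts that we need about proximal mappings. Section~\ref{sec:gtd} contains the key lemma and the envelope characterization. Section~\ref{sec:quad} establishes the nonemptiness of quadratic bundles and then extends it beyond prox-regularity. Section~\ref{sec:concl} concludes.

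\section{Preliminaries from Variational Analysis}\label{sec:prel}

Our notation follows \cite{kmpv,rw}. Everywhere below, $f\colon\R^n\to\oR:=\R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.), $\partial f$ is its limiting subdifferential, $\delta_C$ is the indicator function of a set $C$, and $B(x,\ve)$ is an open ball. We read $1/r$ as $\infty$ when $r=0$. The function $f$ is {\em prox-bounded} if it has a quadratic minorant.

A vector $\ov$ is a {\em proximal subgradient} of $f$ at a point $\ox$ with $f(\ox)<\infty$ if there are $r\ge0$ and $\ve>0$ such that
\begin{equation}\label{eq:proxsub}
f(x)\ge f(\ox)+\la\ov,x-\ox\ra-\frac r2\|x-\ox\|^2
\end{equation}
for all $x\in B(\ox,\ve)$. Such vectors belong to $\partial f(\ox)$. The function $f$ is {\em $r$-level prox-regular} at $\ox$ for $\ov\in\partial f(\ox)$ if there is $\ve>0$ such that
\begin{equation}\label{eq:proxreg}
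f(x')\ge f(x)+\la v,x'-x\ra-\frac r2\|x'-x\|^2\quad\mbox{for all }\;x'\in B(\ox,\ve),\;(x,v)\in\gph T_\ve,
\end{equation}
where $\gph T_\ve:=\{(x,v)\in\gph\partial f\mid x\in B(\ox,\ve),\;v\in B(\ov,\ve),\;f(x)<f(\ox)+\ve\}$. In particular, \eqref{eq:proxsub} then holds. (The definition in \cite{kmpv} is phrased through a weakly convex minorant, whose subgradient inequality immediately gives \eqref{eq:proxreg}.)

Functions $\varphi_k$ {\em epi-converge} to $\varphi$, written $\varphi_k\eto\varphi$, if at each $w\in\R^n$ we have
\begin{align}
\liminf\varphi_k(w_k)&\ge\varphi(w)\quad\mbox{for every sequence }\;w_k\to w,\label{eq:lower}\\
\limsup\varphi_k(w_k)&\le\varphi(w)\quad\mbox{for some sequence }\;w_k\to w.\label{eq:upper}
\end{align}
This property is clearly preserved under passing to subsequences, multiplying by a positive number, and adding a fixed finite continuous function.

A {\em generalized quadratic form} is a function $q(w)=\frac12\la w,Aw\ra+\delta_L(w)$ with a symmetric matrix $A$ and a linear subspace $L$. To each symmetric matrix $M$, with pseudoinverse $M^\dagger$, we attach the form
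$$
Q_M(w):=\tfrac12\la w,M^\dagger w\ra+\delta_{\rge M}(w),\quad\mbox{so that }\;Q_M(My)=\tfrac12\la y,My\ra\;\mbox{ for all }\;y\in\R^n.
$$

\begin{Definition}[\cite{kmpv,roc23,roc26}]
The function $f$ is {\em generalized twice differentiable} at $x$ for $v\in\partial f(x)$ if there is a generalized quadratic form, denoted by $d^2f(x|v)$, to which the quotients
$$
\Delta^2_tf(x|v)(w):=\frac{f(x+tw)-f(x)-t\la v,w\ra}{\frac12t^2}
$$
epi-converge along every sequence $t_k\downarrow0$. Let $\Omega_f$ be the set of all such pairs $(x,v)$. The {\em quadratic bundle} $\qua f(\ox|\ov)$ consists of the generalized quadratic forms $q$ such that $\frac12d^2f(x_k|v_k)\eto q$ for some $(x_k,v_k)\in\Omega_f$ with $(x_k,v_k,f(x_k))\to(\ox,\ov,f(\ox))$.
\end{Definition}

A function is {\em twice differentiable} at $z$ if it is differentiable near $z$ and its gradient is differentiable at $z$. Its Hessian at $z$ is then symmetric \cite[(8.12.2)]{dieu}, and the second-order Taylor formula holds at $z$.

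\section{First-Order Properties of Proximal Mappings}\label{sec:prox}

The material of this section is essentially known; cf.\ \cite{proxreg} and \cite[1.25, 11.26, 13.37]{rw}. We prove it in order to be self-contained and to keep track of the parameter. For $\lambda>0$, the {\em Moreau envelope} and the {\em proximal mapping} are
$$
e_\lambda f(z):=\inf_x\Big\{f(x)+\frac1{2\lambda}\|x-z\|^2\Big\},\qquad P(z):=\argmin_x\Big\{f(x)+\frac1{2\lambda}\|x-z\|^2\Big\}.
$$
We work with the functions
$$
g:=\lambda f+\tfrac12\|\cdot\|^2,\qquad h:=\tfrac12\|\cdot\|^2-\lambda e_\lambda f.
$$
Expanding the square gives $h(z)=\sup_x\{\la z,x\ra-g(x)\}$. Thus $h$ is convex, and
\begin{equation}\label{eq:fenchel}
g(x)-\la z,x\ra\ge-h(z),\quad\mbox{with equality if and only if }\;x\in P(z).
\end{equation}
If $x\in P(z)$, then $x\in\partial h(z)$ by \eqref{eq:fenchel}, and $(z-x)/\lambda$ is a proximal subgradient of $f$ at $x$ by the definition of $P$.

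\begin{Definition}
A number $\lambda>0$ is {\em admissible} for $(\ox,\ov)$ if $e_\lambda f$ is finite near $\oz:=\ox+\lambda\ov$ and $P(\oz)=\{\ox\}$.
\end{Definition}

\begin{Lemma}\label{lem:prox} Let $e_\lambda f$ be finite near $\oz=\ox+\lambda\ov$.
\begin{itemize}
\item[\rm\bf(i)] The set $P(z)$ is nonempty for all $z$ near $\oz$.
\item[\rm\bf(ii)] If $\lambda$ is admissible, $z_k\to\oz$, $x_k\in P(z_k)$, and $v_k:=(z_k-x_k)/\lambda$, then $(x_k,v_k,f(x_k))\to(\ox,\ov,f(\ox))$.
\item[\rm\bf(iii)] If $f$ is $r$-level prox-regular at $\ox$ for $\ov$ and $\lambda\in(0,1/r)$ is admissible, then $P$ is single-valued and Lipschitz continuous on an open ball $W$ around $\oz$, and $\nabla h=P$ on $W$.
\end{itemize}
\end{Lemma}

\begin{proof}
{\bf(i)} Being convex, $h$ is continuous with $|h|\le c$ on some ball $B(\oz,2\rho)$. For $z\in B(\oz,\rho)$, applying \eqref{eq:fenchel} at the points $z+d$ with $\|d\|\le\rho$ gives $g(x)-\la z,x\ra\ge\rho\|x\|-c$ for all $x$. Hence the l.s.c.\ function $g-\la z,\cdot\ra$ attains its infimum $-h(z)\le c$, and its minimizers satisfy $\|x\|\le2c/\rho$.

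{\bf(ii)} The sequence $\{x_k\}$ is therefore bounded, and $g(x_k)=\la z_k,x_k\ra-h(z_k)$. By lower semicontinuity and \eqref{eq:fenchel}, its cluster points lie in $P(\oz)=\{\ox\}$. So $x_k\to\ox$ and $v_k\to\ov$. The same equality gives $g(x_k)\to\la\oz,\ox\ra-h(\oz)=g(\ox)$, whence $f(x_k)\to f(\ox)$.

{\bf(iii)} By (i) and (ii), there is an open ball $W$ around $\oz$ on which $P$ has nonempty values and such that $(x,(z-x)/\lambda)\in\gph T_\ve$ whenever $z\in W$ and $x\in P(z)$. For $z,z'\in W$, $x\in P(z)$, and $x'\in P(z')$, adding the two corresponding inequalities \eqref{eq:proxreg} yields
$$
(1-\lambda r)\|x'-x\|^2\le\la z'-z,x'-x\ra.
$$
Thus $P$ is single-valued and Lipschitz continuous on $W$. Since $x\in\partial h(z)$ and $x'\in\partial h(z')$, we also have $0\le h(z')-h(z)-\la x,z'-z\ra\le\la x'-x,z'-z\ra=O(\|z'-z\|^2)$, so $\nabla h(z)=x$.
\end{proof}

The next statement tells which parameters are admissible.

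\begin{Proposition}\label{prop:adm} Let \eqref{eq:proxsub} hold on $B(\ox,\ve)$.
\begin{itemize}
\item[\rm\bf(i)] If \eqref{eq:proxsub} holds on all of $\R^n$, then every $\lambda\in(0,1/r)$ is admissible, with $e_\lambda f$ finite everywhere. This is always the case after replacing $f$ by $f+\delta_C$ for a closed ball $C\subset B(\ox,\ve)$ centered at $\ox$.
\item[\rm\bf(ii)] If $f$ is prox-bounded, then all sufficiently small $\lambda>0$ are admissible.
\item[\rm\bf(iii)] Every $\lambda>0$ such that $\nabla e_\lambda f(\ox+\lambda\ov)=\ov$ is admissible.
\end{itemize}
\end{Proposition}

\begin{proof}
Inequality \eqref{eq:proxsub} can be written as $g(x)\ge g(\ox)+\la\oz,x-\ox\ra+\frac{1-\lambda r}2\|x-\ox\|^2$, which gives (i). If $f$ has a quadratic minorant, then \eqref{eq:proxsub} also holds outside $B(\ox,\ve)$ once $r$ is enlarged, so (ii) follows from (i). In (iii) we have $\nabla h(\oz)=\ox$, and hence $\emptyset\ne P(\oz)\subset\partial h(\oz)=\{\ox\}$ by Lemma~\ref{lem:prox}(i).
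\end{proof}

Together with Lemma~\ref{lem:prox}(iii), this shows that for an $r$-level prox-regular function, a number $\lambda\in(0,1/r)$ is admissible exactly when $\nabla e_\lambda f(\ox+\lambda\ov)=\ov$.

\section{Generalized Twice Differentiability via Tilted Minimizers}\label{sec:gtd}

All our second-order results come from the following lemma. Part (i) takes the place of Wijsman's theorem on the epi-continuity of conjugacy \cite[Theorem~11.34]{rw} and requires no convexity. Part (ii) is the usual argument for convergence of minimizers.

\begin{Lemma}\label{lem:key} Let $\varphi_k\colon\R^n\to\oR$ be proper functions. Suppose that, for each $y\in\R^n$, the function $\varphi_k-\la y,\cdot\ra$ has a minimizer $u_k(y)$ for all large $k$.
\begin{itemize}
\item[\rm\bf(i)] If $M$ is a symmetric matrix such that $u_k(y)\to My$ and $\varphi_k(u_k(y))\to\frac12\la y,My\ra$ for every $y$, then $\varphi_k\eto Q_M$.
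\item[\rm\bf(ii)] If $\varphi_k$ epi-converges to a generalized quadratic form $q$ and each sequence $\{u_k(y)\}$ is bounded, then $u_k(y)\to My$ for every $y$, with a matrix $M$ depending only on $q$.
\end{itemize}
\end{Lemma}

\begin{proof}
{\bf(i)} Let $w_k\to w$. For every $y$, minimality gives
$$
\varphi_k(w_k)\ge\varphi_k(u_k(y))+\la y,w_k-u_k(y)\ra\longrightarrow\la y,w\ra-\tfrac12\la y,My\ra.
$$
If $w=My$ for some $y$, this limit equals $Q_M(w)$, which proves \eqref{eq:lower}, and the sequence $u_k(y)$ satisfies \eqref{eq:upper}. If $w\notin\rge M=(\ker M)^\perp$, the limit can be made arbitrarily large by a choice of $y\in\ker M$. So $\varphi_k(w_k)\to\infty=Q_M(w)$.

{\bf(ii)} Write $q=\frac12\la\cdot,A\,\cdot\ra+\delta_L$, and let $u$ be a cluster point of $\{u_k(y)\}$. Given $w$, take $w_k\to w$ as in \eqref{eq:upper}. Passing to the limit along a subsequence in
$$
\varphi_k(u_k(y))-\la y,u_k(y)\ra\le\varphi_k(w_k)-\la y,w_k\ra
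$$
gives $q(u)-\la y,u\ra\le q(w)-\la y,w\ra$. Thus $u$ minimizes $q-\la y,\cdot\ra$. In particular, this function is bounded below for every $y$. Restricting it to the ray through $y$, we see that $\la y,Ay\ra>0$ for all $y\in L\setminus\{0\}$. Hence $\Pi A$ is invertible on $L$, where $\Pi$ is the orthogonal projector onto $L$. The optimality conditions $u\in L$ and $\Pi Au=\Pi y$ now give $u=My$ with $M:=(\Pi A|_L)^{-1}\Pi$. A bounded sequence with only one cluster point converges.
\end{proof}

We can now prove the envelope characterization. Its case $z=\oz$, where $(x,v)=(\ox,\ov)$, is \cite[Theorem~5.8]{kmpv} with the corrected range of $\lambda$.

\begin{Theorem}\label{thm:main} Let $f$ be $r$-level prox-regular at $\ox$ for $\ov\in\partial f(\ox)$, let $\lambda\in(0,1/r)$ be admissible, and let $W$ be the ball around $\oz=\ox+\lambda\ov$ from Lemma~{\rm\ref{lem:prox}(iii)}. For $z\in W$, put $x:=P(z)$ and $v:=(z-x)/\lambda$. The following are equivalent:
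\begin{itemize}
\item[\rm\bf(i)] $f$ is generalized twice differentiable at $x$ for $v$.
\item[\rm\bf(ii)] $e_\lambda f$ is twice differentiable at $z=x+\lambda v$.
\end{itemize}
In that case we have
\begin{equation}\label{eq:formula}
\tfrac12d^2f(x|v)=\lambda^{-1}\big(Q_M-\tfrac12\|\cdot\|^2\big)\quad\mbox{with }\;M:=\nabla^2h(z)=I-\lambda\nabla^2e_\lambda f(z).
\end{equation}
\end{Theorem}

\begin{proof}
Since $\nabla h=P$ on $W$, assertion (ii) says that $P$ is differentiable at $z$. Take any sequence $t_k\downarrow0$ and define
\begin{align}
\varphi_k(w)&:=\frac{g(x+t_kw)-g(x)-t_k\la z,w\ra}{t_k^2}=\frac\lambda2\Delta^2_{t_k}f(x|v)(w)+\frac12\|w\|^2,\label{eq:phi}\\
h_k(y)&:=\frac{h(z+t_ky)-h(z)-t_k\la x,y\ra}{t_k^2},\qquad u_k(y):=\frac{P(z+t_ky)-x}{t_k},\notag
\end{align}
where $k$ is so large that $z+t_ky\in W$. From $g(x)+h(z)=\la z,x\ra$ we get
$$
t_k^2\big[\varphi_k(w)+h_k(y)-\la y,w\ra\big]=g(x+t_kw)+h(z+t_ky)-\la z+t_ky,x+t_kw\ra.
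$$
By \eqref{eq:fenchel}, the right-hand side is nonnegative and vanishes at $w=u_k(y)$. Therefore
\begin{equation}\label{eq:min}
u_k(y)\;\mbox{ minimizes }\;\varphi_k-\la y,\cdot\ra,\quad\mbox{and}\quad\varphi_k(u_k(y))=\la y,u_k(y)\ra-h_k(y).
\end{equation}

{\bf(ii)$\Longrightarrow$(i)}. The matrix $M=\nabla P(z)=\nabla^2h(z)$ is symmetric and $u_k(y)\to My$. Taylor's formula gives $h_k(y)\to\frac12\la y,My\ra$. By \eqref{eq:min} and Lemma~\ref{lem:key}(i), we have $\varphi_k\eto Q_M$. In view of \eqref{eq:phi}, this proves (i) and \eqref{eq:formula}.

{\bf(i)$\Longrightarrow$(ii)}. By \eqref{eq:phi}, the functions $\varphi_k$ epi-converge to the generalized quadratic form $\frac\lambda2d^2f(x|v)+\frac12\|\cdot\|^2$. The sequences $\{u_k(y)\}$ are bounded because $P$ is Lipschitz continuous. Lemma~\ref{lem:key}(ii) gives $u_k(y)\to My$ with a matrix $M$ independent of $\{t_k\}$. The mappings $u_k$ share one Lipschitz constant, so the convergence is uniform on the unit sphere. Hence $P$ is differentiable at $z$.
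\end{proof}

Neither implication survives if admissibility is replaced by prox-boundedness.

\begin{Example}\label{ex:range}
Let $n=1$, $\ox=0$, $r=1/2$, and $\lambda=1$. Both functions below are l.s.c., are bounded below, and agree with a convex function near $0$. So they are prox-bounded and $r$-level prox-regular at $0$ for each subgradient.

{\bf(a)} Let $f=\delta_{\{0,2\}}$ and $\ov=1$. Then $f$ is generalized twice differentiable at $0$ for $1$, with $d^2f(0|1)=\delta_{\{0\}}$. However, $e_1f(z)=\frac12\min\{z^2,(z-2)^2\}$ is not even differentiable at $\oz=1$.

{\bf(b)} Let $f=0$ on $(-\infty,0]$, $f(1)=-1$, and $f=\infty$ elsewhere, and let $\ov=0$. Then $e_1f(z)=\frac12(z-1)^2-1$ near $\oz=0$. However, the quotients $\Delta_t^2f(0|0)$ epi-converge to $\delta_{(-\infty,0]}$, which is not a generalized quadratic form.
\end{Example}

\section{Nonemptiness of Quadratic Bundles}\label{sec:quad}

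Formula \eqref{eq:formula} reduces limits of second-order subderivatives to limits of matrices. Indeed, for symmetric positive-semidefinite matrices $M_k$ we have
\begin{equation}\label{eq:cont}
M_k\to M\quad\Longrightarrow\quad Q_{M_k}\eto Q_M.
\end{equation}
This is Lemma~\ref{lem:key}(i) with $\varphi_k=Q_{M_k}$ and $u_k(y)=M_ky$, which is a minimizer because
$$
Q_{M_k}(M_ky')-\la y,M_ky'\ra=\tfrac12\la y'-y,M_k(y'-y)\ra-\tfrac12\la y,M_ky\ra\quad\mbox{for all }\;y'\in\R^n.
$$
Recall Rademacher's theorem: a Lipschitz continuous mapping on an open subset of $\R^n$ is differentiable almost everywhere \cite[Section~3.1]{eg}. With it we obtain \cite[Theorem~6.11]{kmpv}.

\begin{Theorem}\label{thm:bundle} If $f$ is prox-regular at $\ox$ for $\ov\in\partial f(\ox)$, then $\qua f(\ox|\ov)\ne\emptyset$.
\end{Theorem}

\begin{proof}
Let $r$ be a level of prox-regularity, and fix $\lambda\in(0,1/r)$. The bundle depends only on the values of $f$ near $\ox$, so by Proposition~\ref{prop:adm}(i) we may assume that $\lambda$ is admissible. Rademacher's theorem provides points $z_k\to\oz$ in $W$ at which $M_k:=\nabla P(z_k)=\nabla^2h(z_k)$ exists. These symmetric matrices are positive-semidefinite since $h$ is convex, and bounded since $P$ is Lipschitz continuous. Pass to a subsequence with $M_k\to M$.

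Put $x_k:=P(z_k)$ and $v_k:=(z_k-x_k)/\lambda$. Then $(x_k,v_k)\in\Omega_f$ by Theorem~\ref{thm:main}, and $(x_k,v_k,f(x_k))\to(\ox,\ov,f(\ox))$ by Lemma~\ref{lem:prox}(ii). Finally, \eqref{eq:formula} and \eqref{eq:cont} give
$$
\tfrac12d^2f(x_k|v_k)=\lambda^{-1}\big(Q_{M_k}-\tfrac12\|\cdot\|^2\big)\eto\lambda^{-1}\big(Q_M-\tfrac12\|\cdot\|^2\big).
$$
The limit is a generalized quadratic form, so it belongs to $\qua f(\ox|\ov)$.
\end{proof}

This completes the proofs of the two results from \cite{kmpv}. Since Lemma~\ref{lem:key}(i) asks for no regularity of $\varphi_k$, the argument extends beyond prox-regular functions if we use Alexandrov's theorem \cite[Section~6.4]{eg} instead of Rademacher's. It states that a convex function $h\colon\R^n\to\R$ is, at almost every $z$, differentiable with an expansion
\begin{equation}\label{eq:alex}
h(z+y)=h(z)+\la\nabla h(z),y\ra+\tfrac12\la y,My\ra+o(\|y\|^2),
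\end{equation}
where $M$ is symmetric and positive-semidefinite. Applying this theorem to an envelope and returning to the function at the proximal point is a familiar device in the theory of viscosity solutions \cite[Appendix]{cil}.

\begin{Theorem}\label{thm:general} Let $f$ be any proper l.s.c.\ function. If $\ov$ is a proximal subgradient of $f$ at $\ox$, then $\qua f(\ox|\ov)\ne\emptyset$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:adm}(i), we may assume that some $\lambda$ is admissible and $h$ is finite everywhere. Then $\emptyset\ne P(z)\subset\partial h(z)$ for all $z$ by Lemma~\ref{lem:prox}(i).

Let $z$ satisfy \eqref{eq:alex}. Then $P(z)=\{x\}$ with $x:=\nabla h(z)$, and we put $v:=(z-x)/\lambda$. Define $\varphi_k$, $h_k$, and $u_k$ as in the proof of Theorem~\ref{thm:main}, using any element of $P(z+t_ky)$. Assertion \eqref{eq:min} remains valid, $u_k(y)\in\partial h_k(y)$, and $h_k(y)\to\frac12\la y,My\ra$ for every $y$. For $d\in\R^n$ and $s>0$, it follows that
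$$
\limsup_{k\to\infty}\la u_k(y),d\ra\le\lim_{k\to\infty}\frac{h_k(y+sd)-h_k(y)}s=\la My,d\ra+\frac s2\la d,Md\ra.
$$
Letting $s\downarrow0$ and using both $d$ and $-d$ shows that $u_k(y)\to My$. Lemma~\ref{lem:key}(i) now yields $(x,v)\in\Omega_f$ and $\frac12d^2f(x|v)=\lambda^{-1}(Q_M-\frac12\|\cdot\|^2)$.

Choose such points $z_k\to\oz$, with the associated $x_k$, $v_k$, and $M_k$. The matrices $M_k$ may be unbounded, so consider $N_k:=M_k(I+M_k)^{-1}$. Diagonalizing $M_k$ shows that $N_k$ is symmetric with eigenvalues in $[0,1)$ and that $Q_{N_k}=Q_{M_k}+\frac12\|\cdot\|^2$. Along a subsequence we have $N_k\to N$, and \eqref{eq:cont} gives $\frac12d^2f(x_k|v_k)\eto\lambda^{-1}(Q_N-\|\cdot\|^2)$. By Lemma~\ref{lem:prox}(ii), this form belongs to $\qua f(\ox|\ov)$.
\end{proof}

Every pair in $\gph\partial f$ is a limit of pairs $(x,v)$ in which $v$ is a proximal subgradient at $x$ \cite[Corollary~8.47]{rw}. Theorem~\ref{thm:general} therefore implies that $\Omega_f$ is {\em dense} in $\gph\partial f$ for every proper l.s.c.\ function. In \cite[Theorem~6.1]{kmpv}, density is obtained locally for prox-regular functions and globally for convex ones. Nonemptiness itself does not extend to all limiting subgradients, as the function $-|x|^{3/2}$ from \cite[Example~6.12]{kmpv} shows.

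\section{Conclusions and Future Research}\label{sec:concl}

The envelope characterization of generalized twice differentiability and the nonemptiness of quadratic bundles both follow from rescaling the Fenchel inequality \eqref{eq:fenchel} and applying Lemma~\ref{lem:key}. Prox-regularity serves only to make the proximal mapping single-valued and Lipschitz continuous, and for nonemptiness it can be weakened to the one-point inequality \eqref{eq:proxsub}.

Two questions remain. One is to describe the limiting subgradients at which the quadratic bundle is nonempty. The other is to determine what the bundle says about growth and stability of minimizers when the function is not prox-regular.

\end{document}
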